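# How Many Sources Can One Image Separate? A Sharp Threshold for Spatial Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear ICA with $t$-process or Gaussian process components has identifiability guarantees that start from the distribution of the data. Spatial data, however, often consist of one realization on a bounded window. We determine when such a patch suffices, for $N$ components with squared-exponential kernels on a $d$-dimensional domain. If $N<2d$, then almost surely any patch that takes some value twice determines the components up to a linear map. The mixing may be any injection, and the kernels may be unknown. If $N\ge 2d$, every estimator has worst-case success probability zero, even with known kernels, no noise and $C^\infty$ mixing. Thus one time series can separate at most one source, one image three, and one spatio-temporal block five. We obtain the exact minimax probability of recovery in all dimensions. The main tools are a connectedness theorem for the complex double points of a Gaussian entire map and an almost invariant random diffeomorphism.

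## 1 INTRODUCTION

Nonlinear independent component analysis (ICA) seeks the independent signals behind a nonlinear mixture. This is impossible for i.i.d. data (Hyvärinen and Pajunen, 1999), but dependence between observations can make it possible (Hyvärinen and Morioka, 2017; Hälvä et al., 2021). Hälvä et al. (2024) brought this principle to spatial data with the tp-NICA model. Its components are $t$-processes, or Gaussian processes in the limit, and their experiments use squared-exponential kernels.

Their theorems take the distribution of the data as given. They note that a $t$-process is not ergodic, and they train on many images. Yet a spatial data set is often a single image of a single region. We therefore ask how many sources can be separated from one bounded patch, observed at arbitrarily fine resolution.

There seems to be little to work with. A bounded window offers no ergodic averages, and smooth sources have no quadratic variation. An unknown injective mixing can also relabel the latent values at will. All that survives is the set of pairs of locations at which the patch takes equal values.

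Our first contribution is to show that these *self-intersections* determine the sources whenever $N<2d$, where $N$ is the number of sources and $d$ the dimension of the domain. For $d=2$ and $N=3$, the patch is a surface that crosses itself along curves. An arbitrarily short arc of matched locations then determines all three sources on the whole plane, up to a linear map.

Our second contribution is a matching impossibility theorem. Recovery fails when $N\ge2d$, and it fails when the patch does not intersect itself. The threshold is Whitney's (1944) dimension, at which the self-intersections of a generic map become isolated.

| Data | $d$ | Largest number of sources recoverable from one patch |
|---|---|---|
| Time series | 1 | 1 |
| Image | 2 | 3 |
| Spatio-temporal block | 3 | 5 |

## 2 BACKGROUND

### 2.1 Squared-Exponential Fields

Let $\Lambda$ be a positive definite $d\times d$ matrix. The centered Gaussian field with kernel $\exp\{-\frac12(l-l')^T\Lambda(l-l')\}$ is the restriction to $\mathbb R^d$ of the entire function
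$$g(z)=e^{-z^T\Lambda z/2}\sum_{\alpha\in\mathbb N_0^d}\xi_\alpha\frac{(\Lambda^{1/2}z)^\alpha}{\sqrt{\alpha!}},\tag{1}$$
where the $\xi_\alpha$ are independent real standard Gaussians. This field is stationary and ergodic. It has full support in $C^1(\mathbb R^d)$, which always carries the topology of local $C^1$ convergence. Its values and gradients at distinct real points are jointly nondegenerate, and $\nabla g(0)$ is independent of $g(0)$.

### 2.2 Regular Values

We use the following standard fact.

**(S)** If a smooth Gaussian field $H$ from a manifold to $\mathbb R^m$ is nondegenerate at every point, then $0$ is almost surely a regular value. In particular, $H$ has no zeros if the manifold has dimension less than $m$.

To see this, regress on $\xi=H(p)$ to write $H=B\xi+H^\perp$. The matrix $B$ is invertible near $p$, and Sard's theorem applies there to $-B^{-1}H^\perp$.

## 3 MODEL DEFINITION

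The components $s_1,\dots,s_N$ are independent centered $t$-processes on $\mathbb R^d$, with degrees of freedom $\nu_i\in(0,\infty]$ and kernels
$$\kappa_i(l,l')=\sigma_i^2\exp\{-\tfrac12(l-l')^T\Lambda_i(l-l')\}.$$
Equivalently, $s_i=c_ig_i$ with $g_i$ as in (1) and $c_i=\sigma_i\tau_i^{-1/2}$, where the $\tau_i\sim\mathrm{Gamma}(\nu_i/2,\nu_i/2)$ are independent. For a Gaussian component, $\nu_i=\infty$ and $\tau_i=1$. Almost sure statements are proved conditionally on the $c_i$.

Fix a bounded open box $U\subset\mathbb R^d$ and $M\ge N$. We observe one *patch*
$$x(l)=f(s(l)),\qquad l\in\bar U,$$
where $f:\mathbb R^N\to\mathbb R^M$ is unknown and injective. An *estimator* is a universally measurable map $T:C(\bar U;\mathbb R^M)\to C(\bar U;\mathbb R^N)$. Its output *recovers* $s$ if it equals $As+b$ on $\bar U$ for some invertible matrix $A$ and vector $b$.

For continuous $f$, nothing is lost by omitting noise. Suppose we observe $x(l)+\varepsilon_l$ on a countable dense set, with i.i.d. noise of any unknown law, independent of $s$. Along distinct sites tending to $l$, the empirical distribution converges to the noise law translated by $x(l)$. No probability law is invariant under a nonzero translation. The data therefore determine $x$ up to a constant, which can be absorbed into $f$.

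## 4 IDENTIFIABILITY

For $N<2d$, Appendix A.1 defines a class of *typical* paths by two explicit conditions. Proposition 1 shows that this one class has probability one for every choice of $(\nu_i,\sigma_i,\Lambda_i)$.

**Theorem 1** (Identifiability from one patch). *Let $s,\tilde s$ be typical paths with $N,\tilde N<2d$ components. Let $f,\tilde f$ be arbitrary injections with $f\circ s=\tilde f\circ\tilde s$ on $U$. If this function is not injective on $U$, then $\tilde N=N$ and*
$$\tilde s=As\quad\text{on all of }\mathbb R^d,$$
*where $A$ is invertible and $A_{ji}=0$ unless $\tilde\Lambda_j=\Lambda_i$. In particular, if the $\Lambda_i$ are distinct, then $A$ is a scaled permutation matrix.*

The proof extends the equation $s(z)=s(w)$ to complex locations. Its nontrivial solutions form a manifold of complex dimension $2d-N$, and the main step is to show that this manifold is connected. One small real piece then determines all self-intersections in $\mathbb R^d$, and these determine the sources. All three theorems of this section are proved in Appendix C.

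Let $\pi(U)$ be the probability that $s$ is not injective on $U$.

**Theorem 2** (Exact probability of recovery). *Let $\mathcal F$ be any class of continuous injections $\mathbb R^N\to\mathbb R^M$ that contains the $C^\infty$ embeddings. Then*
$$\sup_T\ \inf_{f\in\mathcal F}\ \mathbb P\big(T(f\circ s)\text{ recovers }s\big)=\begin{cases}\pi(U),&N<2d,\\0,&N\ge2d.\end{cases}$$
*The supremum is attained by an estimator that does not use $(\nu_i,\sigma_i,\Lambda_i)$. For $d\ge2$, the upper bound also holds for recovery up to permutation and coordinate-wise bijections.*

Invariance of domain gives $\pi(U)=1$ for $N<d$. For $d\le N<2d$, full support gives $0<\pi(U)<1$. Also, $\pi(U)\to1$ as $U\uparrow\mathbb R^d$, by Step 4 in the proof of Proposition 2.

The simulations of Hälvä et al. (2024) have $d=2$ and $N\in\{6,12\}$. In that setting no method can guarantee recovery from one image, even for Gaussian components with known, distinct kernels.

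When kernels coincide, one patch leaves a linear ambiguity even for $t$-processes. Rotating the corresponding $g_i$ almost surely gives another typical path, which is a linear image of $s$. A second patch removes this ambiguity.

**Theorem 3** (Equal kernels and two patches). *Let $N<2d$, and suppose that no two Gaussian components have the same $\Lambda_i$. For independent realizations $s,s'$, the following holds almost surely. Suppose that neither is injective on $U$ and that $s(U)\cap s'(U)\neq\emptyset$. If injections $f,\tilde f$ and typical paths $\tilde s,\tilde s'$ satisfy $f\circ s=\tilde f\circ\tilde s$ and $f\circ s'=\tilde f\circ\tilde s'$ on $U$, then $(\tilde s,\tilde s')=(As,As')$ for a scaled permutation matrix $A$.*

## 5 RELATED WORK

The closest results are those of Hälvä et al. (2021, 2024), who identify a smooth mixing from finite-dimensional distributions, up to permutation and coordinate-wise bijections. Schell and Oberhauser (2023) treat general processes in time, also starting from their law. Spatial source separation has been studied for linear mixing with growing domains (Bachoc et al., 2020) and for nonlinear mixing with nonstationary sources (Sipilä et al., 2024). None of these results covers a bounded piece of one path.

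Local fluctuations are another known source of information. Singer and Coifman (2008) unmix diffusions through local covariances. Anderes and Chatterjee (2009) recover a deformation of the *domain* from one densely observed Gaussian field. Both rely on limited smoothness of the paths, whereas ours are analytic. We know of no published threshold of the kind in Theorem 2.

Several ideas in our proofs come from elsewhere. Deducing connectedness from a vanishing theorem is classical in algebraic geometry, and the Koszul complex with growth conditions follows Hörmander (1967). Lemma 1 adapts the quantitative Sard theory of Yomdin (1983) and Donaldson (1996) to real perturbations of holomorphic maps. Identifying sources as eigenfunctions follows Sprekeler et al. (2014). Theorem 3 ends with the usual joint diagonalization argument (Pham and Cardoso, 2001). Shavgulidze (1988) constructed measures on finitely differentiable diffeomorphisms that are quasi-invariant under smoother ones. Lemma 3 is a $C^\infty$ analogue in total variation, proved by an iteration of the type of Moser (1966).

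**Limitations.** Our positive results use analytic continuation. They give no convergence rate or practical algorithm, and we expect recovery from a finite grid to be badly conditioned. The threshold is proved only for squared-exponential kernels.

## 6 CONCLUSION

In tp-NICA with squared-exponential kernels, one bounded patch determines the sources up to a linear map exactly when $N<2d$ and the patch intersects itself. Each additional dimension of the index set therefore allows two more sources to be separated from a single realization.

## A Appendix: The Double Points of a Typical Path

In this appendix $n=2d$ and $N<n$. Constants $C$ may change from line to line. For an $N\times n$ matrix $B$, put $\sigma_{\min}(B)=\min_{|\eta|=1}|\eta^*B|$.

### A.1 Typical Paths

To remove the trivial solutions of $s(z)=s(w)$, blow up the diagonal:
$$X=\{(z,w,[v])\in\mathbb C^d\times\mathbb C^d\times\mathbb P^{d-1}: w-z\in\mathbb Cv\}.$$
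This is a complex $n$-manifold. Let $L$ be the pullback of $\mathcal O(1)$. Its sections are functions $G$ that are homogeneous of degree one in $v$, with pointwise norm $|G|/|v|$. Its curvature form is $\omega_{FS}$.

Write $Z=(z,w)$, $R=2+|Z|^2$ and $\omega_E=i\partial\bar\partial|Z|^2$. Give $X$ the metric $\omega_0=\omega_E+\omega_{FS}$. A quantity is *tempered* if it is bounded by a power of $R$.

The region $|w-z|\le2$ is compact modulo diagonal translations. On $|w-z|\ge1$, the metric is uniformly comparable to the Euclidean one. Hence every point is the center of a uniformly bi-Lipschitz holomorphic chart of fixed radius, with a frame of $L$ whose log-norm is uniformly bounded in $C^1$. Volumes grow polynomially.

For an entire map $s$, define sections of $L$ by
$$F_i(z,w,v)=\int_0^1v^T\nabla s_i\big(z+r(w-z)\big)\,dr.$$
If $w-z=tv$, then $s_i(w)-s_i(z)=tF_i$. Thus, away from $z=w$, the set $V=\{F=0\}$ is exactly $\{s(z)=s(w)\}$. Put
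$$\psi_i(z)=2(\operatorname{Im}z)^T\Lambda_i\operatorname{Im}z,\qquad \varphi_i=\log\big(e^{\psi_i(z)}+e^{\psi_i(w)}\big).$$
Regard $F$ as a section of $E=L^{\oplus N}$, with norm $\|F\|^2=\sum_i|F_i|_L^2e^{-\varphi_i}$ and Chern connection $\nabla$.

Since $|d\varphi_i|\le CR$, the weights vary by bounded factors on balls of radius $1/R$. By Cauchy's estimates on these balls, a tempered holomorphic section has tempered derivatives in the charts. In a chart, $\nabla F=DF+O(R)F$.

**Definition 1** (Typical path). A path $s:\mathbb R^d\to\mathbb R^N$ is *typical* if it has an entire extension and there are $\Lambda_i\succ0$ and $c_i>0$ such that:

- **(T1)** For every box $B$, the law of $s(\cdot+l)$, with $l$ uniform in $rB$, converges weakly on $C^1(\mathbb R^d;\mathbb R^N)$ as $r\to\infty$ to the Gaussian law $\mu$ of $(c_ig_i)_i$.
- **(T2)** Both $\|F\|$ and $\big(\|F\|+\sigma_{\min}(\nabla F)\big)^{-1}$ are tempered.

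### A.2 Almost Every Path Is Typical

**Lemma 1.** *Let $G:\{\zeta\in\mathbb C^n:|\zeta|<2\}\to\mathbb C^N$ be holomorphic and bounded by $K\ge1$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. For $0<\epsilon<1$, the set*
$$B=\{\xi\in\mathbb R^N:\ |G(\zeta)+\xi|\le\epsilon\text{ and }\sigma_{\min}(DG(\zeta))\le\epsilon\text{ for some }|\zeta|\le1\}$$
*satisfies $\gamma(B)\le C_{n,N}K\epsilon^{1/(2n+1)}$.*

*Proof.* First let $G$ be any polynomial of degree at most $m=2n+1$, and let $\epsilon>0$ be arbitrary. Choose a witness $\zeta(\xi)$ for $\xi\in B$ semialgebraically, jointly in $(\xi,G,\epsilon)$. Put $e(\xi)=G(\zeta(\xi))+\xi$.

These maps are differentiable almost everywhere on $B$. On each line parallel to an axis, their real coordinates have boundedly many intervals of monotonicity, uniformly in the line, $G$ and $\epsilon$ (van den Dries, 1998). Since $|\zeta|\le1$ and $|e|\le\epsilon$, Fubini's theorem gives
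$$\int_B|D\zeta|\,d\gamma\le C,\qquad\int_B|De|\,d\gamma\le C\epsilon.$$
As complex $N\times N$ matrices, $I=De-DG\,D\zeta$. Multiplying on the left by a unit covector that attains $\sigma_{\min}(DG)$ gives $1\le|De|+\epsilon|D\zeta|$. Hence $\gamma(B)\le C\epsilon$.

For general $G$, cover the unit ball by $C\epsilon^{-2n/m}$ balls of radius $\epsilon^{1/m}/4$ centered in it. On each, the Taylor polynomial of degree $m$ approximates $G$ within $CK\epsilon$ in $C^1$. Summing the polynomial bounds proves the lemma. ∎

**Proposition 1.** *The path $s$ is almost surely typical. Condition (T1) holds almost surely for every $N$, including $N\ge2d$.*

*Proof.* Apply the multiparameter ergodic theorem to a countable convergence-determining family of test functions. This gives (T1) for rational boxes with a corner at the origin. Inclusion–exclusion and approximation give all boxes.

For (T2) we may take $c_i=1$. From (1),
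$$\mathbb E\,s_i(z)\overline{s_i(w)}=\exp\{-\tfrac12(z-\bar w)^T\Lambda_i(z-\bar w)\}.$$
So $s_i(z)$ has variance $e^{\psi_i(z)}$, and its correlation with $s_i(w)$ has squared modulus $e^{-(w-z)^*\Lambda_i(w-z)}$. Consequently
$$\mathbb E|s_i(w)-s_i(z)|^2\ge\tfrac12e^{\varphi_i}\big(1-e^{-(w-z)^*\Lambda_i(w-z)}\big).$$
We also have $\mathbb E|\nabla s_i(z)|^2\le C(1+|z|^2)e^{\psi_i(z)}$, and $\psi_i$ is convex. These facts give, off the diagonal and then everywhere by continuity,
$$(CR)^{-1}\le e^{-\varphi_i}\,\mathbb E|F_i|_L^2\le CR.\tag{2}$$
For large $k$, the integral $\int_X\|F\|^2R^{-k}$ has finite expectation. The sub-mean inequality on balls of radius comparable to $1/R$ then shows that $\|F\|$ is almost surely tempered.

For the second bound, fix $p\in X$, write $R=R(p)$, and work in the chart at $p$. Let $\xi_i$ be whichever of the real and imaginary parts of $F_i(p)$ has larger variance, normalized to variance one. Then
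$$F_i=\xi_ib_i+F_i^\perp,$$
where $b_i=\mathbb E[\xi_iF_i]$ is holomorphic, $\xi\sim\gamma$, and $F^\perp$ is independent of $\xi$.

By (2), $e^{-\varphi_i(p)/2}|b_i|$ is at least $R^{-1/2}/C$ at $p$, and at most $CR^{1/2}$ within distance $1/(CR)$. By Cauchy's estimate, the lower bound persists, with a larger constant, on a ball of radius $3\rho$ where $\rho=1/(CR^2)$.

Let $G=(F_i^\perp/b_i)_i$, in coordinates rescaled by $\rho$, so that $F_i=b_i(G_i+\xi_i)$. By (2) and the sub-mean inequality, $\mathbb E\sup_{|\zeta|<2}|G|\le CR$. Lemma 1, applied conditionally on $F^\perp$, gives
$$\mathbb P\Big(\min_{|\zeta|\le1}\big[|G+\xi|+\sigma_{\min}(DG)\big]\le\epsilon\Big)\le CR\,\epsilon^{1/(2n+1)}.$$

Cover $X$ by such balls of radius $\rho$, with polynomially many centers in each set $\{R\le r\}$. Take $\epsilon=R^{-k}$ with $k$ large. By Borel–Cantelli, the minimum exceeds $R^{-k}$ on all but finitely many balls. Letting $\epsilon\to0$ shows that it is almost surely positive on every ball. Passing from $G+\xi$ to $F$ costs only powers of $R$, which proves (T2). ∎

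### A.3 Connectedness

We use the Andreotti–Vesentini theorem in the following form (Demailly, 2012, Chapter VIII, §4). *Suppose a Hermitian holomorphic line bundle on a complex $n$-manifold has curvature form $-\omega$, where $\omega$ is a complete Kähler metric. For $1\le q<n$, every square-integrable $\bar\partial$-closed $(0,q)$-form with values in the bundle is $\bar\partial$ of a square-integrable form.* The curvature operator here is multiplication by $n-q>0$.

Let $\mathcal T$ be the class of forms $\alpha$ with $\int_X\|\alpha\|^2R^{-k}\,\omega_0^n<\infty$ for some $k$. It contains all tempered forms. Derivatives are taken in the sense of distributions.

**Lemma 2.** *For $1\le q\le N$, every $\bar\partial$-closed $(0,q)$-form $\alpha\in\mathcal T$ with values in $\bigwedge^qE^*$ equals $\bar\partial\beta$ for some $\beta\in\mathcal T$.*

*Proof.* It suffices to treat one summand, which is $L^{-q}$ with weight $\exp\sum_{i\in I}\varphi_i$ for some $|I|=q$. We change this weight by a polynomial factor to gain curvature. For $K\ge2$, let
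$$m(a,b)=\max_{0<\theta<1}\big\{\theta a+(1-\theta)b+K\log\big(\theta(1-\theta)\big)\big\}.$$
This function is smooth and convex, with bounded Hessian. Its gradient is $(\theta,1-\theta)$ at the maximizer. The first-order condition gives
$$\min(\theta,1-\theta)\ge \frac K{2K+|a-b|}.$$
Giving the smaller argument the weight $1/(2+|a-b|)$ shows that
$$\max(a,b)-1-K\log(4+2|a-b|)\le m(a,b)\le\max(a,b).$$

Put $\Psi_i=m(\psi_i(z),\psi_i(w))-k\log(K+|Z|^2)$. Then $R^{-k'}\le e^{\Psi_i-\varphi_i}\le R^{-k}$ for some $k'$. Each $\psi_i$ has a constant positive definite Levi form, and $|\psi_i(z)-\psi_i(w)|\le C|Z|^2$. Therefore
$$i\partial\bar\partial\Psi_i\ge\frac{K/C-k}{K+|Z|^2}\,\omega_E,$$
with $C$ independent of $k$ and $K$. Choose $K\ge C(k+1)$. Then $\omega=q\omega_{FS}+\sum_{i\in I}i\partial\bar\partial\Psi_i$ satisfies
$$(C_kR)^{-1}\omega_0\le\omega\le C_kR\,\omega_0.\tag{3}$$
This metric is complete, because the proper function $\log R$ has bounded $\omega$-gradient.

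With weight $\exp\sum_{i\in I}\Psi_i$, the bundle $L^{-q}$ has curvature $-\omega$. The powers of $R$ in (3) do not depend on $k$, so $\alpha$ is square-integrable for the new metrics once $k$ is large. The theorem above provides $\beta$, and the same comparisons show that $\beta\in\mathcal T$. ∎

**Proposition 2.** *For a typical path, $V$ is a connected complex manifold of dimension $2d-N$.*

*Proof.* By (T2), $F$ is transverse to zero. Its second derivatives are tempered, so the quantitative implicit function theorem gives two facts.

- (a) For some $k$, any two points of $V$ within distance $R^{-k}$ lie in the same component.
- (b) For each $k$, $1/\|F\|$ is tempered on the set $\{\operatorname{dist}(\cdot,V)\ge R^{-k}\}$.

Suppose that $V=V_0\sqcup V_1$, with both parts closed and nonempty. We construct a polynomial equal to $0$ on $V_0$ and $1$ on $V_1$, and then show that none exists.

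*Step 1: a cutoff.* Let $d_j=\operatorname{dist}(\cdot,V_j)$. Put $\chi=\vartheta(d_0/(d_0+d_1))$, where $\vartheta$ is smooth, equals $0$ on $[0,\frac13]$ and equals $1$ on $[\frac23,1]$. By (a), $1/(d_0+d_1)$ is tempered, and hence so is $d\chi$. On the support of $d\chi$ we have $\operatorname{dist}(\cdot,V)\ge(d_0+d_1)/3$. By (b), $1/\|F\|$ is tempered there.

*Step 2: a holomorphic correction.* Let $\delta:\bigwedge^qE^*\to\bigwedge^{q-1}E^*$ be contraction with $F$. It acts on bundle values only, commutes with $\bar\partial$, preserves $\mathcal T$ and satisfies $\delta^2=0$. Off $V$, the section $\Gamma=F^*/\|F\|^2$ of $E^*$ satisfies $\delta(\Gamma\wedge a)+\Gamma\wedge\delta a=a$. Define
$$\alpha_0=\chi,\qquad\alpha_{q+1}=\Gamma\wedge\bar\partial\alpha_q.$$
Induction gives $\delta\alpha_{q+1}=\bar\partial\alpha_q$. For $q\ge1$, $\alpha_q$ is a product of $\Gamma$, copies of $\bar\partial\Gamma$, and $\bar\partial\chi$. It is therefore tempered and vanishes near $V$. Since $\bigwedge^{N+1}E^*=0$, we have $\bar\partial\alpha_N=0$.

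Set $\beta_{N+1}=0$. For $q=N,\dots,1$, use Lemma 2 to solve
$$\bar\partial\beta_q=\alpha_q-\delta\beta_{q+1},\qquad\beta_q\in\mathcal T.$$
The right side is $\bar\partial$-closed, by the equation for $\beta_{q+1}$ and $\delta^2=0$.

Now $P=\chi-\delta\beta_1$ is holomorphic and lies in $\mathcal T$. It descends to $\mathbb C^{2d}$: for $d=1$ we have $X=\mathbb C^2$, and for $d\ge2$ it extends across the diagonal by Hartogs' theorem. Since $\omega_0\ge\omega_E$, it is square-integrable on $\mathbb C^{2d}$ against some weight $R^{-k}$. Thus $P$ is a polynomial.

*Step 3: $P=\chi$ on $V$.* On a small ball around a point of $V$, we have $\bar\partial\beta_q=-\delta\beta_{q+1}$. Set $\eta_{N+1}=0$. For $q=N,\dots,2$, the form $\beta_q+\delta\eta_{q+1}$ is closed, so the Dolbeault lemma for currents writes it as $\bar\partial\eta_q$. Then $\beta_1+\delta\eta_2$ is holomorphic. Hence $\chi-P=\delta(\beta_1+\delta\eta_2)$ is a holomorphic combination of the $F_i$, and it vanishes on $V$.

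*Step 4: no nonzero polynomial vanishes on $V$.* Choose linear maps $B,B':\mathbb R^d\to\mathbb R^N$ with $(B,-B')$ surjective. They have $C^1$ neighborhoods $\mathcal B,\mathcal B'$ such that the images of the unit ball under any member of $\mathcal B$ and any member of $\mathcal B'$ meet. Both neighborhoods have positive $\mu$-measure.

Fix $u\ne u'$ in $\mathbb R^d$. By (T1), some translate of $s$ by $ru+o(r)$ lies in $\mathcal B$, and some translate by $ru'+o(r)$ lies in $\mathcal B'$. So $V$ contains real points $r(u,u')+o(r)$ as $r\to\infty$. If a polynomial vanishes on $V$, its top homogeneous part vanishes at every such $(u,u')$. The polynomial is therefore zero.

By Steps 3 and 4, $P(P-1)=0$, so $P$ is constant. This contradicts Step 3. ∎

## B Appendix: An Almost Invariant Random Mixing

Fix $\ell>0$. For maps $\mathbb R^N\to\mathbb R^N$ that are $2\ell$-periodic in each variable, let $|\cdot|_r$ be the $C^r$ norm.

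**Lemma 3.** *For every $\epsilon>0$ there are a random $C^\infty$ diffeomorphism $f$ of $\mathbb R^N$ and a number $\delta>0$ with the following property. If $e$ is periodic and $|e|_r\le\delta(r!)^3$ for all $r$, then the laws of $f\circ(\mathrm{id}+e)$ and $f$ are within $\epsilon$ in total variation.*

*Proof.* Let $K_j=K^{(4/3)^j}$, with $K$ large. Let $H_j$ be the space of $\mathbb R^N$-valued trigonometric polynomials of degree at most $K_j$, so that $\dim H_j\le CK_j^N$. A smooth Fourier cutoff $P_j$ with range in $H_j$ satisfies
$$|P_jw|_r\le C|w|_r,\qquad|(1-P_j)w|_1\le C_rK_j^{1-r}|w|_r.$$
Bernstein's inequality gives $|u|_r\le C_rK_j^r|u|_0$ on $H_j$. We also use the standard tame estimate (Hamilton, 1982): if $|u|_1$ is small and $h$ is $\mathrm{id}+u$ or its inverse, then
$$|w\circ h|_r\le C_r(|w|_r+|w|_1|u|_r),\qquad r\ge1.$$

*Construction.* Let $a_j=K_j^{-A_j}$. Here $A_1=N+20$, $A_{j+1}-A_j\in\{0,1\}$, and $A_j\to\infty$ at a rate fixed below. Take independent $u_j$, uniform on $\{u\in H_j:|u|_0\le a_j\}$, and put
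$$f=\lim_{j\to\infty}(\mathrm{id}+u_j)\circ\dots\circ(\mathrm{id}+u_1).\tag{4}$$
The sum $\sum_j|u_j|_r$ is finite for every $r$, and it is small for $r=1$. So the limit is a $C^\infty$ diffeomorphism.

*Absorbing the perturbation.* Starting from $e_1=e$, define
$$w_j=e_j+u_j\circ(\mathrm{id}+e_j)-u_j,\qquad u_j'=u_j+P_jw_j,\qquad e_{j+1}=\big((1-P_j)w_j\big)\circ(\mathrm{id}+u_j')^{-1}.$$
Then
$$(\mathrm{id}+u_j)\circ(\mathrm{id}+e_j)=(\mathrm{id}+e_{j+1})\circ(\mathrm{id}+u_j').\tag{5}$$

Take $\delta=a_1^2$. We prove by induction that $|e_j|_1\le a_j^2$. This bound at stage $j$ gives $|w_j-e_j|_1\le CK_j^2a_j^3$ and $|u_j'-u_j|_0\le Ca_j^2$. In particular, $\mathrm{id}+u_j'$ is invertible. The estimates above then give
$$|e_{j+1}|_r\le C_r\big(|e_j|_r+K_j^{r-1}\big),\qquad|e_{j+1}|_1\le C_rK_j^{1-r}|e_j|_r+CK_j^2a_j^3.\tag{6}$$
The constants $C_r\ge1$ do not depend on $j$, $K$ or $(A_j)$. Consider the condition
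$$C_r^{\,j}\big((r!)^3+j\big)\le K_{j-1}.\tag{7}$$
For $r=12A_1$, it holds for all $j\ge1$ if $K$ is large. For any fixed $r$, it holds for all large $j$. Let $A_j\to\infty$ so slowly that (7) always holds with $r=12A_j$.

For this $r$, iterating the first inequality in (6) over the earlier stages gives
$$|e_j|_r\le C_r^{\,j}\big((r!)^3+jK_{j-1}^{r-1}\big)\le K_{j-1}^r=K_j^{3r/4}.$$
The second inequality, with $C_r\le K_j$, now gives
$$|e_{j+1}|_1\le CK_j^{2-3A_j}\le K_j^{-8(A_j+1)/3}\le a_{j+1}^2.$$
This completes the induction. By (5), $f\circ(\mathrm{id}+e)$ is given by formula (4) with $(u_j')$ in place of $(u_j)$.

*Comparing the laws.* Given $u_1,\dots,u_{j-1}$, the map $u_j\mapsto u_j'$ is affine. It moves each point of the ball of radius $a_j$ by at most $Ca_j^2$. So $u_j'$ is uniform on a set lying between the balls of radii $(1\pm Ca_j)a_j$. Its conditional law is thus within $Ca_j\dim H_j\le CK_j^{-20}$ of the law of $u_j$. Coupling one stage at a time bounds the distance between the laws of the two sequences by $C\sum_jK_j^{-20}$. This is at most $\epsilon$ for large $K$. ∎

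## C Appendix: Proofs of Theorems

**Proof of Theorem 1.** We use only that $s$ and $\tilde s$ have the same self-intersections in $U$, and that there is at least one.

*Step 1: continuation.* Let $s(l_0)=s(l_0')$ with $l_0\ne l_0'$ in $U$. At this point, $s(z)-s(w)$ has a real Jacobian of rank $N$. Nearby, $V$ is therefore a holomorphic graph over $2d-N$ of the coordinates, with real points over their real values.

The function $\tilde s(z)-\tilde s(w)$ vanishes at these real points, so it vanishes on an open part of $V$. By Proposition 2, it vanishes on all of $V$. By symmetry,
$$s(l)=s(l')\iff\tilde s(l)=\tilde s(l')\qquad\text{for all }l,l'\in\mathbb R^d.$$

Let $\mathcal O$ be the closure in $C^1$ of the translates of $(s,\tilde s)$. Transverse intersections persist under $C^1$ perturbation. Approximating by translates therefore shows, for $(u,\tilde u),(u',\tilde u')\in\mathcal O$, that
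$$u(0)=u'(0)\ \text{ and }\ \operatorname{rank}\big(Du(0),Du'(0)\big)=N\quad\Longrightarrow\quad\tilde u(0)=\tilde u'(0).\tag{8}$$

*Step 2: a pointwise relation.* By (T1), the laws of $(s,\tilde s)(\cdot+l)$, with $l$ uniform in $[0,r]^d$ and $r\in\mathbb N$, are tight. Let $(S,\tilde S)$ have a subsequential limit law. It is stationary, lies in $\mathcal O$, and has Gaussian marginals $\mu$ and $\tilde\mu$.

Take two copies of $(S,\tilde S)$ that share the value $S(0)$ and are conditionally independent given it. The two copies of $DS(0)$ are independent nondegenerate Gaussian matrices. Together they almost surely have rank $N$. By (8), the two copies of $\tilde S(0)$ agree.

Hence $\tilde S(0)=h(S(0))$ for a Borel map $h$. By stationarity, $\tilde S(l)=h(S(l))$ almost surely for each $l$. By symmetry, $S(0)$ and $\tilde S(0)$ generate the same $\sigma$-field up to null sets.

*Step 3: linearity.* Fix $l\ne0$, put $\rho_i=e^{-l^T\Lambda_il/2}$, and define $\tilde\rho_j$ likewise. Then
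$$\mathbb E[h_j(S(l))\mid S(0)]=\mathbb E[\tilde S_j(l)\mid\tilde S(0)]=\tilde\rho_j\,h_j(S(0)).$$
By Mehler's formula, the operator on the left is diagonal in the Hermite basis, with eigenvalues $\prod_i\rho_i^{\alpha_i}$. Only finitely many of them equal $\tilde\rho_j>0$, so $h_j$ is a polynomial.

If its degree is $k$, then $\mathbb P(|h_j(S(0))|>t)\ge e^{-Ct^{2/k}}$ for large $t$. Since $h_j(S(0))$ is a centered Gaussian, $h_j$ is linear. Write $h=A$. This matrix is onto because $\tilde S(0)$ is nondegenerate, and injective because $\tilde S(0)$ determines $S(0)$. If $A_{ji}\ne0$, the eigenvalue equation gives $\rho_i=\tilde\rho_j$ for every $l$, so $\Lambda_i=\tilde\Lambda_j$.

*Step 4: return to the path.* We have $\tilde S=AS$ almost surely, and $\mu$ has full support. So $\mathcal O$ contains $(u,Au)$ for every $C^1$ map $u$.

By (T1) and analyticity, $Ds(l)$ has rank $\min(N,d)\ge N-d$ on a dense set of $l$. For such $l$, choose an affine $u$ with $u(0)=s(l)$ and $\operatorname{rank}(Ds(l),Du)=N$. Then (8) gives $\tilde s(l)=As(l)$, and continuity finishes the proof. ∎

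**Proof of Theorem 2.**

*Step 1: the estimator.* Let $N<2d$. Typicality is a Borel condition on a path and its parameters. The map from $x$ to the compact set $\{(l,l')\in\bar U^2:x(l)=x(l')\}$ is Borel.

By the Jankov–von Neumann theorem, every analytic relation between Polish spaces has a universally measurable selector (Kechris, 1995, Theorem 18.1). Let $T(x)$ be the restriction to $\bar U$ of a typical path with the same self-intersections as $x$, selected in this way. Put $T(x)=0$ if there is no such path. By Proposition 1 and the preceding proof, $T$ succeeds for every $f$, almost surely on the event that $s$ is not injective on $U$.

*Step 2: the remaining paths.* Let $\mathcal E$ be the event that $s$ is injective on $U$ if $N<2d$, and the sure event if $N\ge2d$. For $N\neq2d$, call a path *clean* if it embeds $\bar U$. For $N=2d$, call it clean if it immerses $\bar U$ with no triple points and finitely many double points, all interior and transverse. We claim that $s$ is almost surely clean on $\mathcal E$.

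Apply (S) to $s(l)-s(l')$, $l\ne l'$, on each pair of open faces of $\bar U$, counting $U$ as a face. Apply it also to $Ds(l)v$, with $l$ in a face and $|v|=1$, and to the equations for triple points. For $N\ge2d$, the claim follows by counting dimensions and compactness.

For $N<2d$, a regular zero of $s(l)-s(l')$ persists when the faces are moved slightly into $U$. So does a regular zero of $Ds(l)v$, which then persists as a zero of $(s(l+tv)-s(l))/t$ for small $t\ne0$. Almost surely, therefore, a path that does not embed $\bar U$ is not injective on $U$. This proves the claim.

*Step 3: perturbations that the mixing hides.* Fix $\epsilon>0$. Choose $\ell$ so that $s(\bar U)\subset(-\ell,\ell)^N$ with probability at least $1-\epsilon$. Take $f$ from Lemma 3, independent of $s$, followed by the inclusion into $\mathbb R^M$.

Fix a clean real-analytic path $s$ that satisfies (T1) and maps $\bar U$ into this cube. Let
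$$v(l)=\big(p(l)\,e^{-l^T\Lambda_1l/2},0,\dots,0\big),\tag{9}$$
where $p\ne0$ is a polynomial. Call $v$ *admissible* for $s$ if $v(l)=v(l')$ at every double point $(l,l')$ of $s$ in $\bar U$.

For admissible $v$, the equation $e\circ s=v$ has a real-analytic solution $e$ near each point of $s(\bar U)$. At a simple point, this holds because $s$ is an analytic immersion. At a double point, choose analytic coordinates $(a,b)$ in which the two sheets are $b=0$ and $a=0$. If $v^{(1)}(a)$ and $v^{(2)}(b)$ are the values of $v$ on them, take
$$e(a,b)=v^{(1)}(a)+v^{(2)}(b)-v^{(1)}(0).$$

Glue these solutions with a finite Gevrey-2 partition of unity supported in the cube, and extend periodically. Then $e\circ s=v$ on $\bar U$, and $|e|_r\le C^{r+1}(r!)^2\le C'(r!)^3$. On $\bar U$ we have $f\circ(s+tv)=f\circ(\mathrm{id}+te)\circ s$. With $s$ fixed and $f$ random, Lemma 3 gives
$$d_{TV}\big(f\circ(s+tv),\,f\circ s\big)\le\epsilon\qquad\text{for }|t|\le\delta/C'.\tag{10}$$

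*Step 4: one output recovers $s+tv$ for at most $N$ values of $t$.* Suppose two of these paths are affinely equivalent. Then $v_1=b+a^T(s+tv)$ on $U$ for some $a,b,t$, and hence on $\mathbb R^d$. Since $v$ vanishes at infinity, so does $b+a^Ts$. By (T1), $a=0$ and $b=0$, which contradicts $v\neq0$.

Now let $d\ge2$ and consider recovery up to permutation and coordinate-wise bijections. If one output served $N+1$ values of $t$, two of the functions $s_1+tv_1$ would have the same level sets in $U$. Then $\nabla s_1$ and $\nabla v_1$ would be linearly dependent on $U$, and hence everywhere.

The gradient $\nabla v_1$ is parallel to $\nabla p-p\Lambda_1l$. Take a small box $B$ around a point $u\neq0$ where the top homogeneous part of $p$ is nonzero. On $rB$, for large $r$, the line spanned by $\nabla v_1$ stays close to $\mathbb R\Lambda_1u$. By (T1), however, $\nabla s_1$ visits any prescribed open set on $rB$ for large $r$. This is a contradiction.

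*Step 5: success is rare.* Fix any estimator $T$, and let $q(s)$ be its probability of success given $s$. Let $W$ be the set of paths as in Step 3 with $q(s)>2\epsilon$. We show that $W$ is null.

Let $s\in W$, and let $v$ be admissible for $s$. If $s+tv\in W$ and $|t|\le\delta/C'$, then by (10), $T(f\circ s)$ recovers $s+tv$ with probability greater than $\epsilon$. By Step 4, there are at most $N/\epsilon$ such $t$. So $s$ is an isolated point of $W$ on the line $s+\mathbb Rv$.

Fix $J\ge0$, and let $\mathcal V$ be the space of functions (9) with $\deg p\le2J$, including $0$. By (1), conditionally on the scales, $s=s^\perp+\xi$, where $\xi$ has a density on $\mathcal V$ and is independent of $s^\perp$. Fix $s^\perp$. The set of $\xi$ for which $s$ is clean with exactly $J$ double points is open. On it, the double points locally depend smoothly on $\xi$.

By polynomial interpolation, admissibility imposes $J$ independent linear conditions on $\mathcal V$, and $\dim\mathcal V>J$. Locally, we can therefore choose an admissible $v(\xi)\ne0$ that is a smooth function of the double points alone. The double points do not move along $\xi+tv(\xi)$ for small $t$. So the flow lines of this vector field are straight segments, and each meets $W$ in a countable set. Fubini's theorem in flow-box coordinates shows that this part of $W$ is null. Taking the union over $J$ shows that $W$ is null.

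Averaged over $f$, the probability of success is therefore at most $\mathbb P(\mathcal E^c)+3\epsilon$. The same bound then holds for some fixed $C^\infty$ embedding $f$. Letting $\epsilon\to0$ proves the upper bound. ∎

**Proof of Theorem 3.** We first show that, almost surely, $s(U)\cap s'(U)$ is empty or spans $\mathbb R^N$. By (S), the set $Y=\{(l,l')\in U^2:s(l)=s'(l')\}$ is empty or a manifold of dimension $m=2d-N\ge1$.

No fiber of $s$ or $s'$ contains an $m$-dimensional manifold. For $N\le d$, this holds because $m\ge d$ and the paths are analytic and nonconstant. For $N>d$, the fibers are finite, by (S) applied to $k$-fold points with $kd<(k-1)N$. Hence the subsets of $Y$ on which $l$ or $l'$ takes a given value are nowhere dense. A nonempty $Y$ thus contains $N$ points $(l_j,l_j')$ with distinct $l_j$ and distinct $l_j'$.

For such tuples of locations and unit vectors $\eta\in\mathbb R^N$, the Gaussian field
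$$\big(s(l_j)-s'(l_j'),\ \eta^Ts(l_j)\big)_{j=1}^N$$
is nondegenerate. By (S), its zero set is empty or has dimension $Nm-1$. If $s(U)\cap s'(U)$ were nonempty and contained in $\eta^\perp$, this zero set would contain a nonempty open part of $Y^N\times\{\eta\}$. That part has dimension $Nm$, which proves the claim.

Theorem 1 gives $\tilde s=As$ and $\tilde s'=A's'$. For $y\in s(U)\cap s'(U)$ we have $\tilde f(Ay)=f(y)=\tilde f(A'y)$. Since these $y$ span $\mathbb R^N$, it follows that $A=A'$.

Put $\Sigma=\operatorname{diag}(c_i^2)$ and $\Sigma'=\operatorname{diag}(c_i'^2)$. By (T1), both $A\Sigma A^T$ and $A\Sigma'A^T$ are diagonal, so $A\Sigma'\Sigma^{-1}A^{-1}$ is diagonal. If a row of $A$ has nonzero entries in columns $i\neq k$, then $c_i'/c_i=c_k'/c_k$. Theorem 1 also gives $\Lambda_i=\Lambda_k$. By assumption, one of these two components is not Gaussian, so the equality of ratios has probability zero. Thus each row of the invertible matrix $A$ has exactly one nonzero entry. ∎
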